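# Spectra of massive QCD Dirac operators: Universality from a maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akemann and Kanzieper expressed the spectral correlators of chiral random matrix ensembles with $\beta$-fold degenerate masses ($\beta=1,2,4$) through massless correlators at negative energies. From this they deduced universality and explicit formulas at $\beta=1$ and $4$. We give a short proof of these results for every fixed topological charge and every fixed confining polynomial potential. The massless universality theorem is not used. Its place is taken by an integration by parts and the second-derivative test at a maximum, which treat the three symmetry classes together. Classical massless formulas are quoted only to put the limit into Bessel form. At $\beta=1$, all correlators for any number of masses follow without functional differentiation.

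---

The smallest eigenvalues of the QCD Dirac operator carry the signature of chiral symmetry breaking. In a box much smaller than the pion Compton wavelength, they are modeled by chiral random matrix theory, with a Dyson index $\beta=1,2$ or $4$ fixed by the gauge group and the fermion representation [1]. Since QCD does not select a confinement potential for the matrix model, a prediction is meaningful only if it is independent of that potential.

For massive quarks this was shown at $\beta=2$ in Ref. [2]. Akemann and Kanzieper [3] reached all three classes by treating a $\beta$-fold degenerate mass as an extra eigenvalue at negative energy. They obtained all correlators at $\beta=4$ and the single-mass density at $\beta=1$, and indicated that the latter extends. Other formulas for the massive correlators were found in Refs. [4].

The finite-size link of Ref. [3] is a one-line identity, which we reproduce and do not shorten. The work lies in the microscopic limit, for which Ref. [3] relies on massless universality [5]. The rigorous version of that argument at $\beta=1,4$ [6] needs Riemann–Hilbert asymptotics of orthogonal polynomials, Widom's formulas for the kernels, and a delicate invertibility estimate. It is stated for positive energies, and at $\beta=1$ it omits the charges $\nu=0,1$. A second route, through random operators [7], requires a convexity assumption. In this Letter we bypass both. Averages of inverse characteristic polynomials at negative energies are bounded by one and obey a maximum principle, and this reduces universality to the law of large numbers.

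The closest work in method is that of Bourgade and Huang [8] and of Riabov [9], who characterize local statistics by loop equations. That these equations close on the powers $1$ and $-\beta/2$ of the characteristic polynomial goes back to Refs. [10]. Riabov works with the power $1$ at complex energies. He combines maximum principles and induction on the number of variables with a local law and an analysis of Taylor coefficients. He also reports a hard-edge characterization obtained with Bourgade, and credits Alt, Bourgade and Pain with the use of a test function vanishing at the edge. We have not seen those two works and claim no priority for the use of loop equations at the hard edge. Our simplification comes from using the power $-\beta/2$ at real negative energies, where neither a local law nor a classification of solutions is needed.

We first fix the model. Let $\beta\in\{1,2,4\}$, let $\nu\ge0$ be an integer, and put
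$$
w(\lambda)=\lambda^a e^{-\beta V(\lambda)},\qquad a=\tfrac\beta2(\nu+1)-1\ge-\tfrac12 .
$$
The squared Dirac eigenvalues $\lambda_1,\dots,\lambda_n>0$ have a density proportional to
$$
|\Delta_n(\lambda)|^\beta\prod_{i=1}^n\Big[w(\lambda_i)\prod_{f=1}^{N_f}(\lambda_i+m_f^2)^\beta\Big], \tag{1}
$$
where $\Delta_n$ is the Vandermonde determinant. Their $p$-point function is denoted by $R^{(m)}_{n,p}$. The partition function $Z_n(m)$ is the integral of (1) times $\prod_f m_f^{\beta\nu}$. For the massless ensemble of size $N$, with normalization $Z_N$, set
$$
R_{N,k}(\lambda_1,\dots,\lambda_k)=\frac{N!}{(N-k)!\,Z_N}\int_{(0,\infty)^{N-k}}|\Delta_N(\lambda)|^\beta\prod_{i=1}^N w(\lambda_i)\,d\lambda_{k+1}\cdots d\lambda_N . \tag{2}
$$
This also makes sense for negative arguments. Powers are always continued through the upper half-plane, so that $\sqrt{-m^2}=im$.

The potential $V$ is a real polynomial of fixed degree $d\ge1$. It may depend on $n$, subject to two conditions.

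- For some $\ell_n>0$, the polynomials $Q_n(y)=V(\ell_ny)/n$ converge coefficientwise to a polynomial $Q$ of degree $d$ with positive leading coefficient.
- The number $\theta=\int Q'\,d\sigma$ is positive. Here $\sigma$ is the equilibrium measure of $Q$ on $[0,\infty)$ [11].

Every fixed potential $V=v\lambda^d+\cdots$ with $v>0$ satisfies both, with $\ell_n=n^{1/d}$ and $Q=vy^d$. This is the setting of Ref. [3]. Microscopic variables are defined by
$$
x=\Lambda_n\lambda,\qquad \mu_f^2=\Lambda_n m_f^2,\qquad \Lambda_n=8\theta n^2/\ell_n ,
$$
and a hat denotes a correlation function in these variables.

The answer is built from the Bessel kernel
$$
K_\alpha(u,v)=\frac{uJ_{\alpha+1}(u)J_\alpha(v)-vJ_{\alpha+1}(v)J_\alpha(u)}{2(u^2-v^2)}
$$
and the two functions [12]
$$
\begin{aligned}
S_4(x,y)&=2K_{2\nu+1}(2\sqrt x,2\sqrt y)-\frac{J_{2\nu}(2\sqrt x)}{4\sqrt x}\int_0^{2\sqrt y}J_{2\nu+2}(t)\,dt,\\
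S_1(x,y)&=\frac{\sqrt y}{\sqrt x}\,K_\nu(\sqrt x,\sqrt y)+\frac{J_\nu(\sqrt x)}{4\sqrt x}\Big(1-\int_0^{\sqrt y}J_\nu(t)\,dt\Big).
\end{aligned} \tag{3}
$$
With $\epsilon(x)=\frac12\operatorname{sgn}x$ and $x_+=\max(x,0)$, define
$$
D_\beta(x,y)=-\partial_yS_\beta(x,y),\qquad I_\beta(x,y)=\int_y^xS_\beta(t,y)\,dt,
$$
$$
f_4(x,y)=\begin{pmatrix}S_4(x,y)&D_4(x,y)\\ I_4(x,y)&S_4(y,x)\end{pmatrix},\qquad
f_1(x,y)=\begin{pmatrix}S_1(x,y_+)&D_1(x,y)\\ I_1(x_+,y_+)-\epsilon(x-y)&S_1(y,x_+)\end{pmatrix}. \tag{4}
$$
Negative arguments of $S_\beta,D_\beta,I_\beta$ are reached by analytic continuation. The quaternion determinant is
$$
F_\beta(x_1,\dots,x_k)=\operatorname{Qdet}[f_\beta(x_i,x_j)]=\operatorname{Pf}\Big[f_\beta(x_i,x_j)\begin{pmatrix}0&1\\-1&0\end{pmatrix}\Big].
$$

**Theorem.** *Fix $\beta,\nu,p,N_f$, and let $V$ satisfy the two conditions above.*

*(A) For distinct positive masses and all $n\ge p$,*
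$$
R^{(m)}_{n,p}(\lambda_1,\dots,\lambda_p)=\frac{R_{n+N_f,\,p+N_f}(\lambda_1,\dots,\lambda_p,-m_1^2,\dots,-m_{N_f}^2)}{R_{n+N_f,\,N_f}(-m_1^2,\dots,-m_{N_f}^2)} . \tag{5}
$$

*(B) The microscopic Dirac correlator*
$$
\rho_S(\zeta_1,\dots,\zeta_p;\mu)=2^p\prod_j\zeta_j\;\lim_{n\to\infty}\hat R^{(m)}_{n,p}(\zeta_1^2,\dots,\zeta_p^2)
$$
*exists and is independent of $V$. The convergence is locally uniform in $\zeta_j>0$ and $\mu_f\ge0$.*

*(C) For $\beta=1,4$ and distinct positive $\mu_f$,*
$$
\rho_S(\zeta_1,\dots,\zeta_p;\mu)=2^p\prod_j\zeta_j\;\frac{F_\beta(\zeta_1^2,\dots,\zeta_p^2,-\mu_1^2,\dots,-\mu_{N_f}^2)}{F_\beta(-\mu_1^2,\dots,-\mu_{N_f}^2)} . \tag{6}
$$
*Coinciding or vanishing masses are obtained by continuity.*

Part (A) is the observation of Ref. [3]. Splitting off from $\Delta_{n+N_f}$ the factors that contain the masses turns the numerator of (5) into
$$
\frac{(n+N_f)!}{n!}\,\frac{Z_n(m)}{Z_{n+N_f}}\,|\Delta_{N_f}(m^2)|^\beta\prod_f\frac{w(-m_f^2)}{m_f^{\beta\nu}}\;R^{(m)}_{n,p}(\lambda_1,\dots,\lambda_p). \tag{7}
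$$
The denominator is the case $p=0$, where $R^{(m)}_{n,0}=1$.

We turn to (B). Put $U(x)=\beta[V(x/\Lambda_n)-V(0)]$, which tends to zero locally uniformly. For $b>-1$, let $\langle\cdot\rangle_{N,b}$ be the average over $t_1,\dots,t_N>0$ with density
$$
Z_{N,b}^{-1}\,|\Delta_N(t)|^\beta\prod_it_i^b\,e^{-U(t_i)} .
$$
The difference $N-n$ is always fixed, and $C$ denotes constants independent of large $n$. Introduce the normalized characteristic polynomial
$$
\xi(z)=\prod_i(1+z/t_i).
$$
With $\hat w(x)=x^ae^{-U(x)}$, definition (2) reads, for arguments of either sign [13],
$$
\hat R_{N,k}(x)=C_{N,k}\,|\Delta_k(x)|^\beta\prod_j\hat w(x_j)\,\Big\langle\prod_j|\xi(-x_j)|^\beta\Big\rangle_{N-k,\,a+\beta k}, \tag{8}
$$
$$
C_{N,k}=\prod_{j=0}^{k-1}c_{N-j,\,a+\beta j},\qquad c_{N,b}=N\,\frac{Z_{N-1,\,b+\beta}}{Z_{N,b}} .
$$
We shall show that the average and the constants in (8) have universal limits.

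The tool is a Ward identity. Let $\gamma=\beta/2$, take $z_1,\dots,z_k>0$ and a real $\alpha$ with $k\alpha<b+1$, and set
$$
\Phi=\prod_j\xi(z_j)^\alpha,\qquad g_j=\sum_i\frac1{t_i+z_j},\qquad h_j=\sum_i\frac1{(t_i+z_1)(t_i+z_j)} .
$$
Multiply the density by $\Phi\,t_i/(t_i+z_1)$, differentiate in $t_i$, integrate, and sum over $i$. There is no boundary term, because the differentiated function is $O(t_i^{\,b+1-k\alpha})$ at zero. The result is
$$
\Big\langle\Phi\Big[z_1h_1+bg_1+\gamma z_1(g_1^2-h_1)-\alpha\sum_{j=1}^kz_jh_j\Big]\Big\rangle=\langle\Phi T\rangle,\qquad T=\sum_i\frac{t_iU'(t_i)}{t_i+z_1}. \tag{9}
$$
The four terms on the left come from $t_i/(t_i+z_1)$, from $t_i^b$, from the Vandermonde determinant, and from $\Phi$.

The potential appears explicitly only in $T$, and two macroscopic facts suffice to control it:
$$
\eta:=\Big\langle\Big|\sum_iU'(t_i)-\frac\beta8\Big|+\max_i|U'(t_i)|\Big\rangle\longrightarrow0, \tag{10}
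$$
$$
\Big\langle\xi(z)^\alpha\sum_i|U'(t_i)|\Big\rangle\le C\,\langle\xi(z)^\alpha\rangle\qquad(0\le\alpha<b+1), \tag{11}
$$
with $C$ independent of $z\ge0$. To prove them, put $y_i=t_i/(8\theta n^2)$, so that
$$
U'(t_i)=\frac{\beta\,Q_n'(y_i)}{8\theta n},\qquad |U'(t_i)|\le \frac{C(1+y_i^{d-1})}{n}.
$$
In the ensemble reweighted by $\xi(z)^\alpha$, integrate by parts against $t_i$. This bounds the mean of $\sum_it_iU'(t_i)=\beta n\sum_iy_iQ_n'(y_i)$ by $N(b+1)+\gamma N(N-1)$. The mean of $\sum_iy_i^d$ is therefore at most $Cn$, which gives (11). At $\alpha=0$ it also gives $\langle\max_i|U'(t_i)|\rangle\le Cn^{-1/d}$. Finally, the empirical measure of the $y_i$ tends weakly in probability to $\sigma$. This is the usual law of large numbers, whose proof is recalled in note [11]. Together with the bound on the $d$-th moment, it implies $n^{-1}\sum_iQ_n'(y_i)\to\theta$ in $L^1$, and (10) follows.

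Now comes the main step. Choose $\alpha=-\gamma$, so that $0<\Phi\le1$, and let $G(z_1,\dots,z_k)=\langle\Phi\rangle$. Writing $\partial_j=\partial/\partial z_j$, we have
$$
\partial_1\Phi=-\gamma g_1\Phi,\qquad \partial_1^2\Phi=\gamma(\gamma g_1^2+h_1)\Phi,\qquad(\partial_1-\partial_j)\Phi=\gamma(z_1-z_j)h_j\Phi .
$$
The left side of (9) is therefore $\mathcal LG$, where
$$
\mathcal L=\frac{z_1\partial_1^2-b\,\partial_1}{\gamma}+\sum_{j\ge2}z_j\,\frac{\partial_1-\partial_j}{z_1-z_j}.
$$
At points with $z_j=z_1$, the last fraction is to be replaced by $\frac12(\partial_1-\partial_j)^2$.

On the right side of (9), $T$ differs from $\sum_iU'(t_i)$ by at most $z_1g_1\max_i|U'(t_i)|$. Since $z_1g_1\le\log\xi(z_1)$, we have $\Phi z_1g_1\le1/(e\gamma)<1$. Hence
$$
\Big|\mathcal LG-\frac\beta8\,G\Big|\le\eta . \tag{12}
$$

Let $\tilde G$ and $\tilde\eta$ belong to a second ensemble with the same $\beta$ and $b$, but any other size and potential. The difference $H=G-\tilde G$ is continuous on $[0,\infty)^k$ and smooth inside. It vanishes at the origin and, by dominated convergence, at infinity. If $H$ is positive somewhere, it thus attains a positive maximum. Because $\xi(0)=1$, coordinates that vanish there can be deleted, which only lowers $k$. So we may take the maximum to be interior. There the gradient is zero and the Hessian is negative semidefinite, whence $\mathcal LH\le0$. By (12), $\frac\beta8H\le\eta+\tilde\eta$ at that point. Exchanging the two ensembles, we find
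$$
\boxed{\ \sup_{k}\ \sup_{z_1,\dots,z_k\ge0}\,|G-\tilde G|\le\frac8\beta\,(\eta+\tilde\eta)\ } \tag{13}
$$
By (10), the functions $G$ form a uniformly Cauchy sequence in $n$, and their limit does not depend on $V$. It remains to transfer this to (8), which takes three observations.

First, $\xi$ converges in law, as a random entire function, to a limit depending only on $\beta$ and $b$. Indeed, by uniform convergence, $\langle\xi(\delta)^{-\gamma}\rangle\to1$ as $\delta\to0$, uniformly in $n$. For small $\delta$ the event $\xi(\delta)\le2$ thus has probability as close to one as we wish. On this event, concavity of $\log\xi$ on $[0,\infty)$ gives
$$
|\xi(z)|\le\xi(|z|)\le2^{1+|z|/\delta}\qquad(z\in\mathbb C).
$$
The laws are therefore tight by Montel's theorem. The limit point is unique and universal, because the functions $G$, with repeated arguments allowed, are all the joint moments of the bounded variables $\xi(z)^{-\gamma}$, $z>0$.

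Second, the averages in (8) converge. Take $k=1$ and $1\le\alpha<b+1$ in (9). Since $h_1\le g_1^2$ and $z_1h_1\le g_1$, the square bracket is at least $(b+1-\alpha)g_1$. Then (11) gives
$$
\frac d{dz}\langle\xi(z)^\alpha\rangle\le C\langle\xi(z)^\alpha\rangle,\qquad\text{and so}\qquad\langle\xi(z)^\alpha\rangle\le e^{Cz}. \tag{14}
$$
For the $k$-point function (8) we have $b=a+\beta k$, so $\alpha=\beta k+\frac14$ is allowed. If all $|x_j|\le r$, the product inside the average is at most $\xi(r)^{\beta k}$, which is uniformly integrable by (14). The average therefore has a universal limit, locally uniformly in $x\in\mathbb C^k$. The same holds with the moduli removed, and then the limit is entire.

Third, the constants converge. Let $\tau=\min_it_i$. Singling out the smallest eigenvalue gives
$$
\big\langle(1-\tau)_+\big\rangle_{N,b}=c_{N,b}\,\Big\langle\int_0^{\min(\tau,1)}(1-x)\,x^be^{-U(x)}\,\xi(-x)^\beta\,dx\Big\rangle_{N-1,\,b+\beta}. \tag{15}
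$$
By Hurwitz's theorem, the distance $\tau\in(0,\infty]$ from the origin to the nearest zero is a continuous function of $\xi$. Also $0\le\xi(-x)\le1$ for $0\le x\le\tau$. Both averages thus have universal limits, and the one on the right is positive since $\xi(0)=1$. Hence $c_{N,b}$ tends to a finite universal constant $c_b$.

Consequently $\hat R_{N,k}$ has a universal limit $\hat R_k$ at all nonzero real arguments. Now insert (8) into (5). The constant, the Vandermonde factor and the weights of the denominator cancel against factors of the numerator. The only denominator left is $\langle\prod_f\xi(\mu_f^2)^\beta\rangle\ge1$. The resulting formula holds for all $\mu_f\ge0$ by continuity, and each of its factors converges locally uniformly. This proves (B).

For (C) we may use the Gaussian model $V(\lambda)=\lambda$, where $x=8n\lambda$. We quote its classical *massless* limits, pointwise at *positive* energies, for $\nu=0,1,2,\dots$ [12].

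- At $\beta=4$, $\hat R_{n,k}\to F_4$.
- At $\beta=1$, the kernel $S^{(n)}$ of Eq. (18) below tends to $S_1$ along even $n$.

In particular, the limiting density is not identically zero. Since $a+\beta j$ is the exponent belonging to the charge $\nu+2j$, every $c_{a+\beta j}$ is positive. By (8), $\hat R_k$ does not vanish at distinct negative points. Thus (6) follows from (5) once we know that $\hat R_k=F_\beta$ for arguments of both signs.

(i) Consider $\beta=4$, the class of adjoint fermions. The moduli in (8) can be dropped, so $\hat R_k$ is the restriction of an entire function. It equals $F_4$ on the positive orthant. The function $F_4$ is analytic when each argument ranges over the plane slit along the negative imaginary axis, and the identity theorem proves (6).

For one fourfold degenerate mass, with $x=\zeta^2$ and $y=-\mu^2$, this gives
$$
\rho_S(\zeta;\mu)=2\zeta\Big[S_4(x,x)-\frac{S_4(x,y)S_4(y,x)-I_4(x,y)D_4(x,y)}{S_4(y,y)}\Big]. \tag{16}
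$$
The case $p=0$ of (7) shows that $Z_n(m)$, after a mass-independent normalization, tends to
$$
\frac{(-1)^{N_f}\,F_4(-\mu_1^2,\dots,-\mu_{N_f}^2)}{|\Delta_{N_f}(\mu^2)|^4\prod_f\mu_f^2}. \tag{17}
$$

(ii) Consider $\beta=1$, the class of $\mathrm{SU}(2)$ fundamental fermions. Here the correlators are not analytic, so we continue the polynomials from which they are built. We use the following algebraic identity [14]. Let $N$ be even, let $\omega$ be a weight on the real line with finite moments, and put $\psi_j(x)=x^j\omega(x)$ for $0\le j<N$. Define
$$
M_{jl}=\iint\epsilon(x-y)\psi_j(x)\psi_l(y)\,dx\,dy,\qquad
S^{(N)}(x,y)=-\sum_{j,l}\psi_j(x)(M^{-1})_{jl}\int\epsilon(y-t)\psi_l(t)\,dt . \tag{18}
$$
The matrix $M$ is invertible, since its Pfaffian is proportional to the partition function. The correlators of the ensemble $|\Delta_N|\prod_i\omega(x_i)$ are then the quaternion determinants of the kernel with diagonal entries $S^{(N)}(x,y)$ and $S^{(N)}(y,x)$, upper entry $-\partial_yS^{(N)}(x,y)$, and lower entry $\int_y^xS^{(N)}(t,y)\,dt-\epsilon(x-y)$.

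Take $\omega=\hat w$ on the positive axis, $\omega=\delta>0$ on an interval $(-r,0)$ containing the negative arguments, and $\omega=0$ elsewhere. For each $j$, one row and column of the Pfaffian carry the factor $\omega(x_j)$. Divide the identity by these factors, let $\delta\to0$, and multiply by $\prod_j\hat w(x_j)$. This expresses $\hat R_{N,k}$, for arguments of both signs, as a quaternion determinant with entries
$$
\begin{aligned}
\text{diagonal:}\quad&S^{(N)}(x,y)=\hat w(x)\Big[\varphi_N(x)+\int_0^{y_+}\kappa_N(x,t)\,\hat w(t)\,dt\Big]\ \text{ and }\ S^{(N)}(y,x),\\
\text{upper:}\quad&-\hat w(x)\hat w(y)\,\kappa_N(x,y),\\
\text{lower:}\quad&\int_{y_+}^{x_+}S^{(N)}(t,y)\,dt-\epsilon(x-y),
\end{aligned} \tag{19}
$$
where $\varphi_N$ and $\kappa_N$ are polynomials.

For $x,y<0$ the one- and two-point determinants reduce to $\hat w(x)\varphi_N(x)$ and $\hat w(x)\hat w(y)\,\epsilon(x-y)\,\kappa_N(x,y)$. Comparison with (8) gives the polynomial identities
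$$
\varphi_N(x)=C_{N,1}\langle\xi(-x)\rangle_{N-1,\,a+1},\qquad
\kappa_N(x,y)=2C_{N,2}\,(x-y)\,\langle\xi(-x)\xi(-y)\rangle_{N-2,\,a+2}.
$$
We have shown that the right sides converge locally uniformly to universal entire functions $\varphi$ and $\kappa$. The Gaussian limit identifies them:
$$
S_1(x,y)=x^a\Big[\varphi(x)+\int_0^y\kappa(x,t)\,t^a\,dt\Big],\qquad D_1(x,y)=-x^ay^a\kappa(x,y)\qquad(x,y>0).
$$
The first relation continues analytically in $x$, and the second in both variables. The kernel (19) therefore tends to $f_1$ of Eq. (4) at all nonzero real arguments. Hence $\hat R_k=F_1$. The restriction to even $N$ is harmless, because the limit is already known to exist along all $N$. This completes the proof of (C). ∎

For a single mass, again with $x=\zeta^2$ and $y=-\mu^2$, we recover the density of Ref. [3]:
$$
\rho_S(\zeta;\mu)=2\zeta\Big[S_1(x,x)-\frac{S_1(y,x)S_1(x,0)-\big(I_1(0,x)+\frac12\big)D_1(y,x)}{S_1(y,0)}\Big]. \tag{20}
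$$
There the term $\frac12=-\epsilon(0-x)$ is included in the definition of $I_1$. The finite-size version given in Ref. [3] is the case $p=N_f=1$ of (5) and (19).

To summarize, the universality of the massive correlators with $\beta$-fold degenerate masses comes from the single identity (9). With a negative exponent it gives the comparison bound (13), and with a positive exponent it gives the moment bound (14). The potential survives only through $\theta=\int Q'\,d\sigma$, which sets the scale. Neither asymptotics of orthogonal polynomials for a general weight nor convexity of the potential is needed.

---

[1] E. V. Shuryak and J. J. M. Verbaarschot, Nucl. Phys. A **560**, 306 (1993); J. J. M. Verbaarschot, Phys. Rev. Lett. **72**, 2531 (1994).

[2] P. H. Damgaard and S. M. Nishigaki, Nucl. Phys. B **518**, 495 (1998). For the Gaussian model see also T. Wilke, T. Guhr, and T. Wettig, Phys. Rev. D **57**, 6486 (1998).

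[3] G. Akemann and E. Kanzieper, *Spectra of massive and massless QCD Dirac operators: A novel link*, hep-th/0001188.

[4] T. Nagao and S. M. Nishigaki, hep-th/0001137 and hep-th/0003009; F. Abild-Pedersen and G. Vernizzi, hep-th/0104028.

[5] G. Akemann, P. H. Damgaard, U. Magnea, and S. Nishigaki, Nucl. Phys. B **487**, 721 (1997); M. K. Şener and J. J. M. Verbaarschot, Phys. Rev. Lett. **81**, 248 (1998); H. Widom, J. Stat. Phys. **94**, 347 (1999). See also B. Klein and J. J. M. Verbaarschot, hep-th/0004119.

[6] P. Deift, D. Gioev, T. Kriecherbauer, and M. Vanlessen, *Universality for orthogonal and symplectic Laguerre-type ensembles*, math-ph/0612007, which builds on M. Vanlessen, math/0504604.

[7] B. Rider and P. Waters, *Universality of the stochastic Bessel operator*, arXiv:1610.01637.

[8] P. Bourgade and J. Huang, *Loop equations characterize random matrix statistics*, arXiv:2607.07617.

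[9] V. Riabov, *Loop equations characterize the Hua–Pickrell, Sine and Airy processes for all $\beta>0$*, arXiv:2612.46321. The two hard-edge works mentioned in the text are Refs. [10] and [1] there.

[10] J. Kaneko, SIAM J. Math. Anal. **24**, 1086 (1993); P. Desrosiers and D.-Z. Liu, *Selberg integrals, super-hypergeometric functions and applications to $\beta$-ensembles of random matrices*, Random Matrices Theory Appl. **4** (2015).

[11] Put $W(y,y')=Q(y)+Q(y')-\log|y-y'|$ and $\mathcal E(\rho)=\iint W\,d\rho\,d\rho$. Among probability measures on $[0,\infty)$, $\mathcal E$ has a unique minimizer $\sigma$, which has compact support and finite energy: E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields* (Springer, 1997), Theorem I.1.3.

The law of large numbers follows by a standard argument, cf. M. K.-H. Kiessling and H. Spohn, Commun. Math. Phys. **199**, 683 (1999). Relative to the product of the probability measures proportional to $y^be^{-y}dy$, the $y_i$ have a density proportional to $\exp[-\gamma\sum_{i\ne j}W_n(y_i,y_j)]$. Here $W_n$ is $W$ with $Q$ replaced by $(nQ_n-y/\beta)/(N-1)$, so that $|W_n-W|\le o(1)(C+W)$. Let $\rho$ be $\sigma$ convolved with the uniform law on $[\delta,2\delta]$. The trial state $\rho^{\otimes N}$ has relative entropy $O(N)$. The Gibbs variational principle and the nonnegativity of relative entropy then give $\limsup\langle W(y_1,y_2)\rangle\le\mathcal E(\rho)$. The smoothing raises $-\log|y-y'|$ by at most an absolute constant, so $\mathcal E(\rho)\to\mathcal E(\sigma)$ as $\delta\to0$ by dominated convergence. The empirical measures are tight, by the moment bound in the text. For any limit in law $L$, testing with the bounded continuous function $\min(W,A)$ and letting $A\to\infty$ gives $\langle\mathcal E(L)\rangle\le\mathcal E(\sigma)$. Hence $L=\sigma$ almost surely.

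[12] P. J. Forrester, T. Nagao, and G. Honner, Nucl. Phys. B **553**, 601 (1999); P. J. Forrester, *Log-Gases and Random Matrices* (Princeton, 2010), Chaps. 6 and 7. The Bessel recurrences turn our $S_1$ into the expression printed in Ref. [3], provided that at $\nu=1$ the latter is read as the limit $\nu\downarrow1$.

[13] Writing correlators as moments of characteristic polynomials is classical; see Chap. 13 of the book in Ref. [12]. For limits of characteristic polynomials as random entire functions see R. Chhaibi, J. Najnudel, and A. Nikeghbali, Invent. Math. **207**, 23 (2017). The bulk analog of the limit of (8) is due to T. Assiotis and J. Najnudel, as described in Ref. [9].

[14] C. A. Tracy and H. Widom, J. Stat. Phys. **92**, 809 (1998).
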